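# Strong convergence of the chaos injection-based gradient method beyond square-summable learning rates

Claude

*Autonomous unpublished manuscript*

**Abstract** The chaos injection-based gradient method (CIBGM) trains a feedforward network by adding an orbit of the logistic map to the weight update. Zhang, Zhang, Xu and Liu proved that bounded weight sequences converge if the learning rates are square-summable and the stationary set is thin. We show that, for piecewise analytic activations, batch learning needs neither condition. The weights converge for every chaotic seed if the rates are nonincreasing, $\sum\eta_n=\infty$ and $\sum\eta_n^{2+\delta}<\infty$, where $\delta>0$ depends only on the error function and on a ball containing the weights. This covers $\eta_n=n^{-1/2}$, for which the injected terms have a divergent sum. We also find the exact range of exponents. For logistic or hyperbolic tangent networks and rates of order $n^{-\gamma}$, $0<\gamma\le1$, convergence of bounded weight sequences is guaranteed if and only if $\gamma\ge1/2$ in batch learning, and if and only if $\gamma>1/2$ in online learning.

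**Keywords** Feedforward neural networks · Chaos injection · Batch learning · Online learning · Strong convergence · Thom stratification

## Introduction

Adding a chaotic signal to backpropagation is a heuristic for leaving poor local minima (Ahmed et al. 2011). Zhang et al. (2015) analyzed the resulting method in its batch and cyclic online forms. For bounded weights and learning rates with $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$, they obtained weak convergence: the error converges and its gradient tends to zero. For strong convergence, meaning convergence of the weights, they also assumed that no coordinate projection of the stationary set contains an interval. This assumption fails for every hyperbolic tangent network with at least two inputs (Remark 1). Square summability is restrictive as well, since it excludes the rate of order $n^{-1/2}$ used in their simulation.

The standard tool for non-isolated stationary points is the Łojasiewicz inequality (Kurdyka 1998; Absil et al. 2005). It has been applied to noisy gradient methods by Tadić (2015) and Dereich and Kassing (2021), and to incremental and reshuffling methods by Li et al. (2023). The closest general result known to us is that of Qiu et al. (2024). For perturbations of size $\eta_n^2$, as in CIBGM, it requires $\sum_n\eta_n(\sum_{i\ge n}\eta_i^3)^\mu<\infty$ for some $\mu\in(0,1)$. For $\eta_n=n^{-\gamma}$ this means $\gamma>1/2$.

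In all these results the perturbations form a convergent series. At $\gamma=1/2$ the injected terms do not: they all point in the same direction and their sum diverges. Their size fluctuates at every step, so they do not come from a slowly varying penalty either.

We prove that batch CIBGM nevertheless converges strongly at $\gamma=1/2$ and, for each fixed problem and bound on the weights, somewhat below it. The proof shows that near the limiting level set of the error, the gradient steps essentially only cancel the normal part of the injected terms. What remains is a descent for the sum of all weights along that level set, in which the chaos affects only the speed. Following a sequence by projections onto strata at several scales is an idea used by Lai and Song (2025) and Chzhen and Schechtman (2026) for subgradient methods. We combine it with Thom's condition and a second Łojasiewicz argument, applied to the sum of the weights. We then construct training sets and orbits of the logistic map which show that the thresholds are exact.

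The next section describes the algorithms. The theorems are stated in the "Convergence results" section and established in the "Proofs" section. Two short sections discuss the simulation setting of Zhang et al. (2015) and conclude the paper.

## Network structure and chaos injection-based gradient method

### Network structure

The network has $p$ inputs, $q$ hidden units and one output. Its weight vector $\mathbf w=(\mathbf w_0,\mathbf w_1,\dots,\mathbf w_q)\in\mathbb R^d$, $d=q+pq$, consists of output weights $\mathbf w_0=(w_{01},\dots,w_{0q})$ and hidden weights $\mathbf w_i\in\mathbb R^p$. For activations $f,g$ and samples $(\boldsymbol\xi^j,O^j)\in\mathbb R^p\times\mathbb R$, $1\le j\le J$, the error is

$$E=\sum_{j=1}^JE_j,\qquad E_j(\mathbf w)=\frac12\Big(O^j-g\Big(\sum_{i=1}^qw_{0i}f(\mathbf w_i\cdot\boldsymbol\xi^j)\Big)\Big)^2 .$$

### Chaos injection-based batch gradient method

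Let $\mathbf I=(1,\dots,1)^T$ and $A>0$. Let $v(n+1)=\alpha v(n)(1-v(n))$, where $\alpha\in[0,4]$ and the seed $v(0)$ lies in $[0,1]$. The batch method is

$$\mathbf w^{n+1}=\mathbf w^n-\eta_n\big(\nabla E(\mathbf w^n)+\eta_nAv(n)\mathbf I\big).\tag{1}$$

### Chaos injection-based online gradient method

The online method visits the samples cyclically:

$$\mathbf w^{nJ+j}=\mathbf w^{nJ+j-1}-\eta_n\big(\nabla E_j(\mathbf w^{nJ+j-1})+\eta_nAv(n)\mathbf I\big),\qquad 1\le j\le J.\tag{2}$$

## Convergence results

Write $\Phi=\{\mathbf w:\nabla E(\mathbf w)=0\}$ and $\bar\eta_n=\sup_{i\ge n}\eta_i$. A function on $\mathbb R$ is *piecewise analytic* if every compact interval is a finite union of closed intervals, on each of which it agrees with a function analytic near that interval. We use the following assumptions, where $\delta\ge0$.

- **(B1)** $f$ and $g$ are piecewise analytic and have locally Lipschitz derivatives.
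- **(B2$_\delta$)** $\eta_n>0$, $\eta_n\to0$, $\sum\eta_n=\infty$ and $\sum\eta_n\bar\eta_n^{\,1+\delta}<\infty$.

**Remark 1** For nonincreasing rates, (B2$_0$) is the rate condition of Zhang et al. (2015), and (B2$_\delta$) with $\delta>0$ is strictly weaker. The use of $\bar\eta_n$ for nonmonotone rates and piecewise analyticity are additional requirements. The logistic, hyperbolic tangent, linear, softplus and softsign functions all satisfy (B1).

We assume nothing about $\Phi$. To see why this matters, let (B1) hold with $f$ odd and $p\ge2$. The odd function $\sum_j(O^j-g(0))f(\boldsymbol\omega\cdot\boldsymbol\xi^j)$ has a zero $\boldsymbol\omega$ on every sphere about the origin, and $(\mathbf 0,\boldsymbol\omega,\dots,\boldsymbol\omega)\in\Phi$. Thus $\Phi$ meets the unit ball in an infinite globally subanalytic set, so one of its coordinate projections contains an interval.

**Theorem 1** *Assume* (B1) *and let $B\subset\mathbb R^d$ be a closed ball. There is $\delta>0$, depending only on $E$ and $B$, with the following property. If* (B2$_\delta$) *holds, then for all $A,\alpha,v(0)$, every sequence generated by* (1) *that stays in $B$ converges to a point of $\Phi$.*

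*In particular, every bounded sequence generated by* (1) *converges to a point of $\Phi$ if $0<\eta_n=O(n^{-1/2})$ and $\sum\eta_n=\infty$.*

**Theorem 2** *Assume* (B1), *and let $B$ and $\delta$ be as in Theorem 1. A sequence generated by* (2) *that stays in $B$ converges to a point of $\Phi$ if either*

(i) (B2$_0$) *holds, or*

(ii) (B2$_\delta$) *holds and $\liminf_m E(\mathbf w^m)=0$.*

In both theorems weak convergence follows by continuity. For polynomial rates, Theorem 2(i) also follows from the framework of Qiu et al. (2024). We include it to complete the classification.

**Theorem 3** *Let $f,g$ be analytic on $\mathbb R$, with $f$ not a polynomial, $g'(0)\neq0$ and $g''(0)=0$. Let $\alpha=3.8$ and $A>0$. In each case below there are a training set, an integer $n_0\ge1$, a seed $v(0)\in(0,1)$ and initial weights such that, for $\eta_n=(n+n_0)^{-\gamma}$, the weight sequence is bounded and does not converge:*

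(a) *the batch method, with $p=3$, $q=1$ and any $0<\gamma<1/2$;*

(b) *the online method, with $p=q=1$ and any $0<\gamma\le1/2$.*

The logistic and hyperbolic tangent functions satisfy the hypotheses of all three theorems. For these networks the exact range of exponents in $(0,1]$ is therefore $[1/2,1]$ for batch learning and $(1/2,1]$ for online learning. In particular, $\delta$ cannot be chosen independently of the problem.

## Proofs

We begin with three known results. *Definable* means globally subanalytic. Under (B1), the restriction of $E$ to any ball is definable and has a Lipschitz gradient.

We use the following facts from van den Dries and Miller (1996). Definability is preserved by first-order constructions, and definable families of nonempty sets have definable selections. A definable function of one variable is piecewise $C^1$ and monotone, with a bounded number of pieces in any definable family. A positive definable function of $t>0$ is asymptotic to some $ct^a$, $c>0$, as $t\to0$.

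Below, $C$ denotes positive constants that may change from line to line, and $\operatorname{dist}(\cdot,\emptyset)=\infty$.

**Lemma 1** (Łojasiewicz; see van den Dries and Miller 1996) *Let $\varphi$ be continuous and definable on a closed ball, with nonempty zero set $Z$. Then $\operatorname{dist}(\mathbf x,Z)\le C|\varphi(\mathbf x)|^\beta$ on that ball for some $\beta\in(0,1]$.*

**Lemma 2** (Thom stratification; Kurdyka and Parusiński 1994; Loi 1998) *Let $\varphi$ be continuous and definable on a closed ball $B'$, and let $Z\subset B'$ be definable. Then $B'$ has a finite partition into definable $C^1$ submanifolds, called strata, such that:*

- *$Z$ is a union of strata, and the frontier of each stratum is a union of strata of lower dimension;*
- *$\varphi$ is $C^1$ and of constant rank on each stratum;*
- *if points $\mathbf x_i$ of a stratum $X$ tend to a point $\mathbf z$ of a stratum $Y$, then every limit of $\ker d(\varphi|_X)(\mathbf x_i)$ contains $\ker d(\varphi|_Y)(\mathbf z)$.*

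**Lemma 3** (compare Kurdyka 1998; Bolte et al. 2007) *Let $Y$ be a bounded definable $C^1$ submanifold, and let $\Pi_{\mathbf z}$ be the orthogonal projection onto $T_{\mathbf z}Y$. Let $\varphi$ be definable and $C^1$ near $\overline Y$. There are a finite nonempty $V\subset\mathbb R$, $c>0$ and $\theta\in[1/2,1)$ such that*
$$\|\Pi_{\mathbf z}\nabla\varphi(\mathbf z)\|\ge c\operatorname{dist}(\varphi(\mathbf z),V)^\theta\qquad(\mathbf z\in Y).$$
*One choice of $V,c,\theta$ serves for finitely many such manifolds.*

*Proof* We recall the usual argument for this form. For $s\in\varphi(Y)$ let $m(s)$ be the infimum of the left side over $\varphi(\mathbf z)=s$. Select definably $\mathbf z(\varepsilon,s)\in Y$ on that level, with left side at most $m(s)+\varepsilon$. By piecewise monotonicity, $\int\|\partial_s\mathbf z\|\,ds$ is bounded independently of $\varepsilon>0$. Differentiating $\varphi(\mathbf z(\varepsilon,s))=s$ gives $1\le(m+\varepsilon)\|\partial_s\mathbf z\|$. Hence $1/m$ is integrable.

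Let $V$ be the finite set of zeros and discontinuities of $m$ and boundary points of $\varphi(Y)$. On each side of $s_0\in V$ where it is defined, $m(s)$ is asymptotic to a positive multiple of $|s-s_0|^a$, and integrability forces $a<1$. Since $\varphi(Y)$ is bounded, we may enlarge $V$ and $\theta$ after decreasing $c$. This gives both assertions. □

### Proof of Theorem 1

Fix a value $E^*$ for which $Z=\{\mathbf x\in B:E(\mathbf x)=E^*\}$ is nonempty. Apply Lemma 2 to $E$ and $Z$ on a ball containing $B$ in its interior. Let $Z_k$ be the union of the strata in $Z$ of dimension at most $k$. These sets are compact, with $Z_{-1}=\emptyset$ and $Z_d=Z$. For $\mathbf z\in Z$, let $\Pi_{\mathbf z}$ project onto the tangent space of the stratum through $\mathbf z$.

**Lemma 4** *There is $N\ge1$ such that the following holds for all small $t>0$. If $\mathbf z\in Z_k$, $\operatorname{dist}(\mathbf z,Z_{k-1})\ge t$, $\mathbf x\in B$ and $\|\mathbf x-\mathbf z\|\le t^N$, then*
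$$\|\Pi_{\mathbf z}\nabla E(\mathbf x)\|\le t\|\nabla E(\mathbf x)\|.\tag{3}$$
*If moreover $\mathbf x\in Z_k$, then*
$$\|(\mathrm{Id}-\Pi_{\mathbf z})(\mathbf x-\mathbf z)\|\le t\|\mathbf x-\mathbf z\|.\tag{4}$$

*Proof* Fix $t$ and $k$. Take $\bar{\mathbf z}$ in the compact set of admissible points $\mathbf z$. Near $\bar{\mathbf z}$, the set $Z_k$ is a single $C^1$ stratum. Thus (4) holds when $\mathbf x,\mathbf z$ are close enough to $\bar{\mathbf z}$.

As $E$ is constant on this stratum, Lemma 2 gives $\|\Pi_{\bar{\mathbf z}}\nabla E(\mathbf x)\|\le(t/2)\|\nabla E(\mathbf x)\|$ for $\mathbf x$ near $\bar{\mathbf z}$ in the open strata. These strata are dense, so the inequality holds for all $\mathbf x$ near $\bar{\mathbf z}$. Continuity of $\Pi_{\mathbf z}$ on the stratum gives (3) near $\bar{\mathbf z}$.

By compactness, the lemma holds with some positive radius in place of $t^N$. The supremum of the valid radii in $(0,1]$ is a positive definable function of $t$, so it exceeds a fixed power of $t$ for small $t$. □

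The next lemma says that, near $Z$, a perturbed gradient sequence moves essentially by the tangential part of its perturbation.

**Lemma 5** *There is $N_1\ge1$ such that the following holds for all small $\sigma>0$. Let $\mathbf x_a,\dots,\mathbf x_b\in B$ satisfy, for $a\le n<b$,*
$$\mathbf x_{n+1}=\mathbf x_n-\eta_n\nabla E(\mathbf x_n)+\mathbf p_n,\qquad \operatorname{dist}(\mathbf x_n,Z)\le\sigma^{N_1},$$
$$\Lambda_n:=\eta_n\|\nabla E(\mathbf x_n)\|+\|\mathbf p_n\|\le\sigma^{N_1}.$$
*Put $\Lambda=\sum_{a\le n<b}\Lambda_n$. There are a partition of $[a,b)$ into consecutive intervals $[m_j,m_{j+1})$ and points $\mathbf z_j\in Z$ such that $\|\mathbf x_n-\mathbf z_j\|\le\sigma$ for $m_j\le n\le m_{j+1}$, and*
$$\sum_j\Big\|\mathbf x_{m_{j+1}}-\mathbf x_{m_j}-\Pi_{\mathbf z_j}\sum_{m_j\le n<m_{j+1}}\mathbf p_n\Big\|\le18(d+1)\sigma(1+\Lambda).\tag{5}$$

*Proof* Let $\sigma\le1/2$. Set $s_{-1}=\sigma$ and
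$$t_k=s_{k-1}/2,\qquad r_k=t_k^N/4,\qquad s_k=\sigma r_k\qquad(0\le k\le d).$$
Then $s_k\le t_k\le\sigma$ and $r_{k+1}\le r_k/4$. Choose $N_1$ so that $\sigma^{N_1}\le s_d$ for small $\sigma$.

The *mass* of an index interval is the sum of its $\Lambda_n$. Call an interval *$k$-clean* if $\operatorname{dist}(\mathbf x_n,Z_{k-1})>s_{k-1}$ for all its indices. The interval $[a,b)$ is $0$-clean.

At stage $k=0,\dots,d$, cut each remaining $k$-clean interval into consecutive *chunks* of mass in $[r_k,2r_k]$, allowing the last chunk to have smaller mass. In a chunk, let $i$ and $i'-1$ be the first and last indices with $\operatorname{dist}(\mathbf x_n,Z_k)\le s_k$, if there are any. Make $[i,i')$ a piece of the partition. What is left of the chunk consists of at most two $(k+1)$-clean intervals, which pass to the next stage. Nothing is left after stage $d$.

For the piece $[i,i')$, let $\mathbf z,\mathbf z'$ be points of $Z_k$ nearest to $\mathbf x_i,\mathbf x_{i'}$, and assign $\mathbf z$ to the piece. Then
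$$\|\mathbf x_i-\mathbf z\|\le s_k,\qquad\|\mathbf x_{i'}-\mathbf z'\|\le2s_k,\qquad\operatorname{dist}(\mathbf z,Z_{k-1})\ge s_{k-1}-s_k\ge t_k .$$
The points $\mathbf x_i,\dots,\mathbf x_{i'}$ and $\mathbf z'$ lie within $2r_k+3s_k\le4r_k=t_k^N\le\sigma$ of $\mathbf z$. By (4) and (3), the contribution of this piece to (5) is at most
$$\|(\mathrm{Id}-\Pi_{\mathbf z})(\mathbf x_{i'}-\mathbf x_i)\|+\sum_{i\le n<i'}\eta_n\|\Pi_{\mathbf z}\nabla E(\mathbf x_n)\|\le3s_k+4t_kr_k+2t_kr_k\le9\sigma r_k .$$

Let $c_k$ count the chunks at stage $k$. We have $c_0\le\Lambda/r_0+1$ and $c_{k+1}\le\Lambda/r_{k+1}+2c_k$. Induction gives $c_kr_k\le2(1+\Lambda)$. Summing over the stages proves (5). □

The following lemma serves both learning modes.

**Lemma 6** *There is $\delta>0$, depending only on $E$ and $B$, with the following property. Let $\mathbf x_n\in B$ satisfy*
$$\mathbf x_{n+1}=\mathbf x_n-\eta_n\nabla E(\mathbf x_n)-\tau_n\mathbf I+\mathbf e_n,\tag{6}$$
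*where $0\le\tau_n\le C\eta_n^2$ and $\|\mathbf e_n\|\le C\eta_n^2\big(\sqrt{E(\mathbf x_n)}+\eta_n\big)$. Then $\mathbf x_n$ converges to a point of $\Phi$ in each of these cases:*

(i) (B2$_0$) *holds;*

(ii) (B2$_\delta$) *holds and $\liminf E(\mathbf x_n)=0$;*

(iii) (B2$_\delta$) *holds and all $\mathbf e_n$ vanish.*

*Proof* We discard finitely many initial indices whenever convenient. Put $\mathbf p_n=-\tau_n\mathbf I+\mathbf e_n$ and $G_n=\|\nabla E(\mathbf x_n)\|$, and define $\Lambda_n$ as in Lemma 5. Choose $C_0>0$ with $\|\mathbf p_n\|\le C_0\eta_n^2$. Once $1/\eta_n$ exceeds the Lipschitz constant of $\nabla E$ on $B$, Taylor's inequality gives
$$E(\mathbf x_{n+1})-E(\mathbf x_n)\le-\frac{\eta_n}2G_n^2+\frac{\|\mathbf p_n\|^2}{2\eta_n}\le-\frac{\eta_n}2\big(G_n^2-C_0^2\eta_n^2\big).\tag{7}$$
Since $E\ge0$ and $\sum\eta_n=\infty$, the limit of $\mathbf x_n$, if it exists, lies in $\Phi$. It remains to prove convergence.

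*Step 1: the error converges.* Apply Lemma 3 to $E$ on an open ball containing $B$, obtaining $V,c,\theta$. Consider a compact interval disjoint from $V$. By (7), for large $n$ the error decreases by at least a fixed multiple of $\eta_n$ whenever it lies in this interval. Its increments tend to zero, so it cannot cross such an interval of positive length upward infinitely often. Hence $E(\mathbf x_n)$ has a limit $E^*$, and $E^*\in V$ because $\sum\eta_n=\infty$.

Use this $E^*$ to define $Z$ and its strata. With $u_n=E(\mathbf x_n)-E^*$, we have $G_n\ge c|u_n|^\theta$ for large $n$.

*Step 2: plateaus and gaps.* Define the finite index intervals $\mathcal N_l=\{n:2^{-l-1}<\bar\eta_n\le2^{-l}\}$, and put
$$\varepsilon_l=C_02^{-l},\qquad\lambda_l=(2\varepsilon_l/c)^{1/\theta},\qquad S_l=2^{-l}\sum_{n\in\mathcal N_l}\eta_n .$$
Condition (B2$_\delta$) gives $\sum_l2^{-\delta l}S_l<\infty$.

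If $n\in\mathcal N_l$ and $|u_n|>\lambda_l$, then $G_n\ge2\varepsilon_l$, so
$$u_{n+1}\le u_n-\tfrac38\eta_nG_n^2,\qquad\Lambda_n\le\tfrac32\eta_nG_n.\tag{8}$$
It follows that $u_n\ge-\lambda_l$ on $\mathcal N_l$. Otherwise (8) would apply at every later index, contradicting $u_n\to0$. If instead $|u_n|\le\lambda_l$, then (7) and $\theta\ge1/2$ give $u_{n+1}\le\lambda_l+\eta_n\varepsilon_l^2/2\le2\lambda_l$.

If some index in $\mathcal N_l$ has $u_n\le\lambda_l$, let $a_l$ be the first one and let $b_l=1+\max\mathcal N_l$. Call $[a_l,b_l)$ a *plateau*. The preceding observations give
$$|u_n|\le2\lambda_l\qquad(a_l\le n\le b_l).\tag{9}$$
Summing (7) over the plateau yields $\sum\eta_nG_n^2\le8\lambda_l+\varepsilon_l^2\sum\eta_n$. Since $G_n\le G_n^2/\varepsilon_l+\varepsilon_l$, we obtain
$$\sum_{a_l\le n<b_l}\Lambda_n\le C(\lambda_l^{1-\theta}+S_l).\tag{10}$$

Call a maximal interval of indices outside the plateaus a *gap*. If $n\in\mathcal N_l$ lies in a gap, then $u_n>\lambda_l$ and $|u_{n+1}|\le u_n$. Thus (8) gives
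$$\Lambda_n\le\frac{4(u_n-u_{n+1})}{c\,u_n^\theta}\le\frac4c\int_{u_{n+1}}^{u_n}|s|^{-\theta}\,ds.$$
Every gap therefore has finite mass, and by (9),
$$\text{a gap starting at }b_l\text{ has mass at most }C\lambda_l^{1-\theta}.\tag{11}$$
In case (i), and also whenever there are finitely many plateaus, (10) and (11) give $\sum\Lambda_n<\infty$, which proves convergence. From now on assume (ii) or (iii), with infinitely many plateaus.

*Step 3: projection on a plateau.* Let $\beta$ be the exponent of Lemma 1 for $E-E^*$ on $B$. By (9), on $[a_l,b_l)$ we have $\operatorname{dist}(\mathbf x_n,Z)\le C2^{-\beta l}$. Also $\Lambda_n\le C2^{-l}$. For large $l$, Lemma 5 therefore applies with
$$\sigma_l=2^{-\nu l},\qquad\nu=\beta/(2N_1)\le1/2.$$
In case (ii), $E^*=0$, so (9) gives $\|\mathbf e_n\|\le C\sigma_l\eta_n^2$ on the plateau. This bound is trivial in case (iii). Let $T_j\ge0$ be the sum of $\tau_n$ over the $j$th piece. By (5) and (10),
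$$\mathbf x_{m_{j+1}}-\mathbf x_{m_j}=-T_j\Pi_{\mathbf z_j}\mathbf I+\mathbf R_j,\qquad\sum_jT_j\le CS_l,\qquad\sum_j\|\mathbf R_j\|\le C\sigma_l(1+S_l).\tag{12}$$

*Step 4: descent of the sum of the weights.* Apply Lemma 3 to $\mathbf z\mapsto\mathbf I\cdot\mathbf z$ on the strata in $Z$. This gives a finite set $W$, $c'>0$ and $\vartheta\in[1/2,1)$ such that
$$\pi_j:=\|\Pi_{\mathbf z_j}\mathbf I\|\ge c'\operatorname{dist}(\mathbf I\cdot\mathbf z_j,W)^\vartheta.$$
For $\mu\ge0$ define
$$\psi_\mu(y)=\int_0^y(\operatorname{dist}(s,W)+\mu)^{-\vartheta}ds.$$
Because $W$ is finite, $\psi_0$ is Hölder continuous with exponent $1-\vartheta$, and $|\psi_\mu-\psi_0|\le C\mu^{1-\vartheta}$.

Take $\mu=\sqrt d\,\sigma_l$ and $y_j=\mathbf I\cdot\mathbf x_{m_j}$. Since $\Pi_{\mathbf z_j}$ is an orthogonal projection, (12) gives
$$y_j-y_{j+1}=T_j\pi_j^2-\mathbf I\cdot\mathbf R_j .$$
Every $s$ between $y_j$ and $y_{j+1}$ is within $\mu$ of $\mathbf I\cdot\mathbf z_j$. Hence, for a fixed constant $C_1$,
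$$\frac1{C_1(\pi_j+\mu^\vartheta)}\le\psi_\mu'(s)\le\mu^{-\vartheta}.$$
The mean value theorem, $T_j\ge0$ and $\pi_j^2/(\pi_j+\mu^\vartheta)\ge\pi_j-\mu^\vartheta$ now imply
$$T_j\pi_j\le C_1\big(\psi_\mu(y_j)-\psi_\mu(y_{j+1})\big)+\mu^\vartheta T_j+C\mu^{-\vartheta}\|\mathbf R_j\|.$$
Sum over the pieces and use (12) and $\vartheta\ge1/2$. The result is
$$L_l:=\sum_j\|\mathbf x_{m_{j+1}}-\mathbf x_{m_j}\|\le C_1\big(\psi_0(\mathbf I\cdot\mathbf x_{a_l})-\psi_0(\mathbf I\cdot\mathbf x_{b_l})\big)+C\sigma_l^{1-\vartheta}(1+S_l).\tag{13}$$

*Step 5: summation.* The number $\nu(1-\vartheta)$ depends only on $E$, $B$ and $E^*$. Let $\delta$ be its minimum over the finitely many possible $E^*\in V\cap E(B)$. (If there are none, Step 1 shows that the lemma is vacuous.)

Under (B2$_\delta$), the last terms in (13) are summable over $l$. By (11), the change of $\psi_0(\mathbf I\cdot\mathbf x_n)$ across a gap starting at $b_l$ is at most $C\lambda_l^{(1-\theta)(1-\vartheta)}$, which is also summable. The remaining terms telescope, and $\psi_0(\mathbf I\cdot\mathbf x)$ is bounded on $B$. Hence $\sum L_l<\infty$.

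Together with (11), this shows that the polygon through the endpoints of all pieces has finite length, so its vertices converge. Every other iterate is within $2\sigma_l$ or $C\lambda_l^{1-\theta}$ of the preceding vertex. Thus $\mathbf x_n$ converges. □

Theorem 1 is case (iii), with $\mathbf x_n=\mathbf w^n$ and $\tau_n=Av(n)\eta_n^2$, since $0\le v(n)\le1$. If $\eta_n=O(n^{-1/2})$, then $\eta_n\bar\eta_n^{\,1+\delta}=O(n^{-1-\delta/2})$ for every $\delta>0$, which gives the last assertion. □

### Proof of Theorem 2

Put $\mathbf x_n=\mathbf w^{nJ}$. One cycle of (2) has the form (6), with $\tau_n=JAv(n)\eta_n^2$ and
$$\mathbf e_n=-\eta_n\sum_{j=1}^J\big(\nabla E_j(\mathbf w^{nJ+j-1})-\nabla E_j(\mathbf x_n)\big).$$
On $B$, each $\nabla E_j$ is Lipschitz and $\|\nabla E_j\|\le C\sqrt E$. Therefore
$$\|\mathbf w^{nJ+j}-\mathbf x_n\|\le(1+C\eta_n)\|\mathbf w^{nJ+j-1}-\mathbf x_n\|+C\eta_n\big(\sqrt{E(\mathbf x_n)}+\eta_n\big).$$
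Induction on $j$ gives $\|\mathbf w^{nJ+j}-\mathbf x_n\|\le C\eta_n(\sqrt{E(\mathbf x_n)}+\eta_n)$ for $0\le j\le J$. This yields the required bound on $\mathbf e_n$ and shows that $\mathbf w^{nJ+j}-\mathbf x_n\to0$. Cases (i) and (ii) of Lemma 6 finish the proof. □

### Proof of Theorem 3

We first show that the logistic map can follow a prescribed running mean.

**Lemma 7** *Let $\alpha=3.8$. For every sequence $\mu_n\in[0.65,0.69]$ there is a seed $v(0)\in(0,1)$ such that $D_n=\sum_{i<n}(v(i)-\mu_i)$ is bounded by an absolute constant.*

*Proof* The map $T(v)=3.8v(1-v)$ has inverse branches $L_\pm(t)=\frac12\pm\sqrt{(0.95-t)/3.8}$. Let $K=[0.73,0.927]$ and $\Gamma_\pm=L_+\circ L_\pm$. Evaluation at endpoints gives
$$L_+(K)\subset[0.577,0.741],\qquad L_-(K)\subset[0.259,0.423],$$
$$\Gamma_+(K)\subset[0.734,0.814],\qquad\Gamma_-(K)\subset[0.872,0.927].$$
Since $|T'(v)|=7.6|v-\frac12|$ and $7.6^2\cdot0.234\cdot0.077>1.04$, both $\Gamma_\pm$ map $K$ into itself with Lipschitz constant at most $1/1.04$. Moreover $v+T(v)>1.38$ on $\Gamma_+(K)$, and $v+T(v)<1.30$ on $\Gamma_-(K)$.

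Given signs $s_0,\dots,s_{j-1}$, put $K_j=\Gamma_{s_0}\circ\dots\circ\Gamma_{s_{j-1}}(K)$. For seeds in $K_j$ and $i<j$, the value $v(2i)$ lies in a subinterval of $\Gamma_{s_i}(K)$ of length at most $1.04^{-(j-i)}$. So $D_{2j}$ varies over $K_j$ by at most an absolute constant $C'$.

Choose $s_j=-$ if $D_{2j}>0$ at the left endpoint of $K_j$, and $s_j=+$ otherwise. Take the seed in $\bigcap_jK_j$. Then $D_{2j}>C'$ implies $D_{2j+2}\le D_{2j}$, and $D_{2j}<-C'$ implies $D_{2j+2}\ge D_{2j}$. As $|D_{n+1}-D_n|\le1$, we get $|D_n|\le C'+3$. □

*Proof of (a)* The chaos will make two hidden coordinates oscillate, and the amplitude of this oscillation will drive a third coordinate along a line of stationary points. Choose an integer $k\ge2$ with
$$\gamma\Big(2+\frac1{2k-1}\Big)\le1.\tag{14}$$
Let $a$ be the output weight. Put $\mathbf c=(k,1)$ and $\kappa=\sqrt{3/(k^2+1)}$. Use orthonormal coordinates in the input space in which the vector $(1,1,1)$ becomes $(0,\kappa\mathbf c)$. In these coordinates write the hidden weight as $(1+x,\mathbf z)$, with $\mathbf z=(y,u)$.

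*Step 1: the training set.* The vectors $(f^{(k)}(b),bf^{(k+1)}(b),b^2f^{(k+2)}(b))$, $b\in\mathbb R$, span $\mathbb R^3$. Indeed, a nontrivial linear relation with coefficients $c_0,c_1,c_2$ would force the $m$th Taylor coefficient of $f^{(k)}$ at $0$ to vanish unless $c_0+c_1m+c_2m(m-1)=0$. Then $f$ would be a polynomial.

Choose $b_1,b_2,b_3$ giving a basis, and $b_4$ with $f(b_4)\ne0$. The inputs are all $(b_l,i,i')$ with $1\le l\le4$ and integers $0\le i,i'\le k$. Let $f_j(x,\mathbf z)$ be the hidden output for sample $j$, and write the targets as $O^j=g(0)+o_j/g'(0)$. Since $g''(0)=0$,
$$E=\text{const}-aP+\tfrac12a^2Q+a^3R,\qquad P=\sum_jo_jf_j,\qquad Q=g'(0)^2\sum_jf_j^2,\tag{15}$$
with $R$ analytic. The function $Q$ does not depend on the targets, and $Q(0,\mathbf 0)>0$.

For $0\le m\le k$, the mixed finite difference of $f(b(1+x)+iy+i'u)$, of order $k-m$ in $i$ and $m$ in $i'$, equals $y^{k-m}u^mf^{(k)}(b(1+x))$ plus terms of higher order in $\mathbf z$. Take $P$ to be a linear combination of these differences. Then $P=P_k+O(\|\mathbf z\|^{k+1})$, where $P_k$ is homogeneous of degree $k$ in $\mathbf z$. By the choice of $b_1,b_2,b_3$, the coefficients of $P_k$ can be prescribed to second order at $x=0$. We fix the targets so that
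$$\frac{P_k(x,\mathbf z)}{\sqrt{Q(x,\mathbf 0)}}=y^k+y^{k-1}u+(1+x)y^{k-2}u^2-\tfrac12x^2y^k+O(x^3).$$

Put $H=P_k^2/(2Q(x,\mathbf 0))$ and $\boldsymbol\zeta^*=(1,0)$. For small $r>0$, $|x|\le2r^2$ and $\|\boldsymbol\zeta-\boldsymbol\zeta^*\|\le r$, differentiation gives
$$\nabla_{\mathbf z}H(x,\boldsymbol\zeta)=\mathbf c+M(\boldsymbol\zeta-\boldsymbol\zeta^*)+O(r^2),\qquad\partial_xH(x,\boldsymbol\zeta)=\zeta_2^2-x+O(r^3),\tag{16}$$
where
$$M=\begin{pmatrix}k(2k-1)&2k-1\\2k-1&3\end{pmatrix}.$$
This matrix has determinant $(2k-1)(k+1)$, so its least eigenvalue $\lambda$ is positive.

Let $\mathbf m=\epsilon(M-\mathrm i\,\mathrm{Id})^{-1}\mathbf c\in\mathbb C^2$, with $\epsilon>0$ chosen so that $\|\mathbf m\|=1/2$. Its second component $m_2$ is nonzero, because $(M-\mathrm i\,\mathrm{Id})\boldsymbol\zeta^*=(2k-1)\mathbf c-\mathrm i\boldsymbol\zeta^*$ is not a multiple of $\mathbf c$.

*Step 2: the seed and the rescaled recursion.* We choose $r$ small first and then $n_0$ large. Constants in $O(\cdot)$ are independent of $r,n,n_0$. The symbol $o(1)$ denotes a quantity that tends to zero uniformly as $n+n_0\to\infty$, for fixed $r$. Define
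$$\rho_n=\big(\tfrac23A\kappa\eta_n\big)^{1/(2k-1)},\qquad h_n=\eta_n\rho_n^{2k-2},\qquad t_n=\sum_{i<n}h_i,\qquad s_n=\sum_{i<n}h_i\rho_i^2.$$
By (14), $s_n\to\infty$, and hence $t_n\to\infty$. Since $\gamma<1/2$, the ratios $\rho_{n+1}/\rho_n$ and $h_{n+1}/h_n$ are $1+o(\eta_n^2)$. Also $\eta_n^2=o(h_n)$. Take the seed given by Lemma 7 for
$$\mu_n=\tfrac23(1+\epsilon r\sin s_n\cos t_n).$$
The vector $\boldsymbol\chi_n=r\sin s_n\operatorname{Re}(\mathbf me^{\mathrm it_n})$ satisfies
$$\boldsymbol\chi_{n+1}-\boldsymbol\chi_n=h_n\big(M\boldsymbol\chi_n+(1-\tfrac32\mu_n)\mathbf c+o(1)\big).\tag{17}$$

At time $n$ introduce coordinates $(\beta_n,x_n,\boldsymbol\phi_n)$ by
$$a_n=(P/Q)(x_n,\mathbf z_n)+\rho_n^k\beta_n,\qquad\mathbf z_n=\rho_n\boldsymbol\zeta_n,\qquad\boldsymbol\zeta_n=\boldsymbol\zeta^*+\boldsymbol\chi_n-\tfrac32h_nD_n\mathbf c+\boldsymbol\phi_n.$$
Suppose that they lie in the compact convex set
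$$\Omega=\{|\beta|\le r^3,\ |x|\le2r^2,\ \|\boldsymbol\phi\|\le r/4\}.$$
For large $n_0$, we have $\|\boldsymbol\zeta_n-\boldsymbol\zeta^*\|\le r$ and $\rho_n\le r^3$. Thus $a_n=\rho_n^k\big(P_k(x_n,\boldsymbol\zeta_n)/Q(x_n,\mathbf 0)+O(r^3)\big)$. With $H$ evaluated at $(x_n,\boldsymbol\zeta_n)$, (15) gives
$$\partial_aE=\rho_n^k(Q\beta_n+o(1)),\qquad\partial_xE=-\rho_n^{2k}(\partial_xH+O(r^3)),\qquad\nabla_{\mathbf z}E=-\rho_n^{2k-1}(\nabla_{\mathbf z}H+O(r^3)).$$

The injected term changes $a$ by $o(\eta_n\rho_n^k)$, leaves $x$ unchanged, and changes $\mathbf z$ by $-\frac32\rho_nh_nv(n)\mathbf c$. One step changes $P/Q$ by $O(\eta_n\rho_n^{3k-2})=o(\eta_n\rho_n^k)$. Moreover,
$$h_{n+1}D_{n+1}-h_nD_n=h_n(v(n)-\mu_n+o(1)).$$
Combining these facts with (16) and (17), we can write the update (1) on $\Omega$ as
$$\beta_{n+1}=(1-\eta_nQ)\beta_n+\eta_n\,o(1),\tag{18}$$
$$x_{n+1}=x_n+h_n\rho_n^2\big(\zeta_{n,2}^2-x_n+O(r^3)\big),\tag{19}$$
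$$\boldsymbol\phi_{n+1}=(\mathrm{Id}+h_nM)\boldsymbol\phi_n+h_n\mathbf r_n,\qquad\|\mathbf r_n\|\le Cr^2.\tag{20}$$
All remainders are continuous functions of the state at time $n$.

*Step 3: a bounded orbit.* As in the Lyapunov–Perron method, we solve (18) and (19) forward and (20) backward. Given any sequence of states in $\Omega$, define a new sequence as follows. Put $\beta_0'=x_0'=0$, let $\beta_{n+1}',x_{n+1}'$ be the right sides of (18) and (19), and put
$$\boldsymbol\phi_n'=(\mathrm{Id}+h_nM)^{-1}(\boldsymbol\phi_{n+1}-h_n\mathbf r_n).$$
For small $r$ and large $n_0$, we have $|\beta_{n+1}'|\le r^3$, $|x_{n+1}'|\le2r^2$ and
$$\|\boldsymbol\phi_n'\|\le\frac{\|\boldsymbol\phi_{n+1}\|+Ch_nr^2}{1+\lambda h_n}\le\frac r4.\tag{21}$$
This defines a continuous self-map of the compact convex set $\Omega^{\mathbb N}$ in the product topology. By the Schauder–Tychonoff theorem it has a fixed point, which is a bounded orbit of (1).

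For this orbit, iterating (21) and using $\sum h_n=\infty$ gives $\|\boldsymbol\phi_n\|\le Cr^2/\lambda$. With $\omega=\arg m_2$, we obtain $\zeta_{n,2}=r|m_2|\sin s_n\cos(t_n+\omega)+O(r^2)$. So (19) becomes
$$x_{n+1}-x_n=(s_{n+1}-s_n)\Big(\tfrac12r^2|m_2|^2\sin^2s_n\,\big(1+\cos(2t_n+2\omega)\big)-x_n+O(r^3)\Big).\tag{22}$$

*Step 4: the orbit does not converge.* Suppose $x_n\to x_\infty$. Sum (22) over the indices with $s_n\in[j\pi-\frac\pi4,j\pi+\frac\pi4)$, and separately over those with $s_n\in[j\pi+\frac\pi4,j\pi+\frac{3\pi}4)$. Let $j\to\infty$.

The cosine term contributes zero in the limit. To see this, write
$$h_n\cos(2t_n+2\omega)=\tfrac12\big(\sin(2t_{n+1}+2\omega)-\sin(2t_n+2\omega)\big)+O(h_n^2)$$
and sum by parts. On either window, the supremum and total variation of $\rho_n^2\sin^2s_n$ tend to zero, as does $\sum\rho_n^2h_n^2$.

The other terms are Riemann sums, and the two windows give
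$$\tfrac12r^2|m_2|^2\big(\tfrac\pi4\mp\tfrac12\big)-\tfrac\pi2x_\infty=O(r^3).$$
Subtracting yields $r^2|m_2|^2=O(r^3)$, which is false for small $r$. □

*Proof of (b)* Here the chaos competes with the second-order drift created by a pass through the samples. This drift is familiar from work on implicit regularization (Smith et al. 2021).

The function $f^2$ is nonnegative and nonconstant, so it is not concave. There is therefore a point where its second derivative is positive and its first derivative is nonzero. Choose $\xi\in\{1,-1\}$ and $w^*$ so that $U(w)=\frac12g'(0)^2f(\xi w)^2$ satisfies $U'(w^*)<0<U''(w^*)$. Fix $r_0>0$ such that $U$ and $U''$ are positive on $|w-w^*|\le2r_0$. Define $c>0$ by $c^2U'(w^*)=-4A/3$.

Take the samples $(\xi,g(0)+c)$ and $(\xi,g(0)-c)$. Let $a$ be the output weight and $w$ the hidden weight, and put $G=g(af(\xi w))-g(0)$. Then $E_1=\frac12(G-c)^2$, $E_2=\frac12(G+c)^2$ and $E=c^2+G^2$. On bounded sets, one cycle changes the weights by
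$$-\eta_n\nabla E+\eta_n^2\nabla^2E_2\nabla E_1-2A\eta_n^2v(n)\mathbf I+O(\eta_n^3).$$
We have $\partial_aE=4Ua+O(a^2)$ and $\partial_wE=O(a^2)$. The $w$-component of $\nabla^2E_2\nabla E_1$ is $-c^2U'(w)+O(a)$.

Let $(a_n,w_n)$ be the weights after $n$ cycles. If $|a_n|\le C_2\eta_n$ and $|w_n-w^*|\le2r_0$, then
$$a_{n+1}=(1-4\eta_nU(w_n))a_n+O(\eta_n^2),\qquad w_{n+1}=w_n-\eta_n^2\big(c^2U'(w_n)+2Av(n)+o(1)\big).$$
For $n_0$ large in terms of $C_2$, the constant in the first remainder does not depend on $C_2$. Since $\eta_{n+1}/\eta_n=1-O(\eta_n^2)$, a sufficiently large $C_2$ gives $|a_{n+1}|\le C_2\eta_{n+1}$.

Now put $s_n=\sum_{i<n}\eta_i^2$, which tends to infinity. Apply Lemma 7 with $\mu_n=\frac23+r\sin s_n$ for a small $r>0$. The variable $\tilde w_n=w_n+2A\eta_n^2D_n$ satisfies
$$\tilde w_{n+1}=\tilde w_n-\eta_n^2\Big(c^2\big(U'(\tilde w_n)-U'(w^*)\big)+2Ar\sin s_n+o(1)\Big).\tag{23}$$
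As $U''$ has a positive lower bound, (23) preserves $|\tilde w_n-w^*|\le r_0$ for small $r$ and large $n_0$. This in turn gives $|w_n-w^*|\le2r_0$. By induction, the orbit starting at $(0,w^*)$ is bounded.

Suppose $w_n\to w_\infty$. Summing (23) over $s_n\in[j\pi,(j+1)\pi)$, and letting $j\to\infty$ through even and through odd values, gives
$$\pi c^2\big(U'(w_\infty)-U'(w^*)\big)\pm4Ar=0$$
with both signs. This is impossible. □

## The simulation setting

We report no new experiments. The sonar experiment of Zhang et al. (2015) uses logistic units and $\eta_n=n^{-1/2}/164$ for $n>120$. This schedule is described there as satisfying their rate condition, but its squares have a divergent sum, so their theorems do not apply to it.

The proof of Theorem 1 uses only that $E$ is nonnegative, is definable on balls and has a locally Lipschitz gradient, and that $0\le v(n)\le1$. It therefore also covers several outputs, biases, more layers and a weight-decay term. In particular, every bounded batch run with that schedule converges. Theorem 3(b) shows that online learning has no corresponding general guarantee at the exponent $1/2$.

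With weight decay, boundedness need not be assumed. Add $\frac\lambda2\|\mathbf w\|^2$, $\lambda>0$, to the error of the three-layer network, and let $f,f',g,g'$ be bounded. The batch update gives $\mathbf w_0^{n+1}=(1-\lambda\eta_n)\mathbf w_0^n+O(\eta_n)$, so the output weights are bounded. The same recursion then holds for each hidden weight vector. Under (B1), the batch method thus converges from every initial point and every seed whenever $0<\eta_n=O(n^{-1/2})$ and $\sum\eta_n=\infty$.

## Conclusion

For piecewise analytic activations, bounded runs of batch CIBGM converge without any assumption on the stationary set, under a rate condition that goes beyond square summability. For the usual sigmoid networks the exact range is $1/2\le\gamma\le1$ in batch learning and $1/2<\gamma\le1$ in online learning. Online runs whose error tends to zero also converge at the endpoint. The counterexamples use specially chosen seeds and initial weights, and we have not determined the thresholds for typical ones.

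## References

Absil PA, Mahony R, Andrews B (2005) Convergence of the iterates of descent methods for analytic cost functions. SIAM J Optim 16:531–547

Ahmed SU, Shahjahan M, Murase K (2011) Injecting chaos in feedforward neural networks. Neural Process Lett 34:87–100

Bolte J, Daniilidis A, Lewis A, Shiota M (2007) Clarke subgradients of stratifiable functions. SIAM J Optim 18:556–572

Chzhen E, Schechtman S (2026) On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060

Dereich S, Kassing S (2021) Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes. arXiv:2102.09385

Kurdyka K (1998) On gradients of functions definable in o-minimal structures. Ann Inst Fourier 48:769–783

Kurdyka K, Parusiński A (1994) $w_f$-stratification of subanalytic functions and the Łojasiewicz inequality. C R Acad Sci Paris Sér I 318:129–133

Lai L, Song M (2025) On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868

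Li X, Milzarek A, Qiu J (2023) Convergence of random reshuffling under the Kurdyka–Łojasiewicz inequality. SIAM J Optim 33:1092–1120

Loi TL (1998) Verdier and strict Thom stratifications in o-minimal structures. Illinois J Math 42:347–356

Qiu J, Ma B, Li X, Milzarek A (2024) A KL-based analysis framework with applications to non-descent optimization methods. arXiv:2406.02273

Smith SL, Dherin B, Barrett DGT, De S (2021) On the origin of implicit regularization in stochastic gradient descent. In: International Conference on Learning Representations

Tadić VB (2015) Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. Stoch Process Appl 125:1715–1755

van den Dries L, Miller C (1996) Geometric categories and o-minimal structures. Duke Math J 84:497–540

Zhang H, Zhang Y, Xu D, Liu X (2015) Deterministic convergence of chaos injection-based gradient method for training feedforward neural networks. Cogn Neurodyn 9:331–340
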